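# Sampled Matchings Make the Most of k-wise Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor of edge weights is *$k$-wise calibrated* if it stays unbiased after conditioning on any $k$ of its predictions. We ask how much of the optimal matching value promised by such a predictor can actually be collected. Computing the max-weight matching may collect only an $O(k/n)$ fraction, even on $n$-node graphs of degree four. We show that on every graph of maximum degree $\Delta$ the best guaranteed fraction is $\Theta(\min\{1,k^2/\Delta\})$. To lose only $\varepsilon n$, order $k=\Delta^{\Theta(1/\varepsilon)}$ is sufficient and, in the worst case, necessary (for $\Delta^{-1/8}\le\varepsilon\le 1/128$). Both guarantees come from sampling matchings from Gibbs distributions. For the main lower bound we construct two random subgraphs that have exactly the same law on any $\Delta^{\Omega(1/\varepsilon)}$ edges, although their expected matching numbers differ by $\varepsilon n$.

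## 1 Introduction

A predictor that feeds an optimization routine makes a promise: the value of the best solution under the predicted weights. The promise may be broken even if the predictor is unbiased, because the optimizer seeks out the overestimated weights.

Colini Baldeschi et al. (2025) address this for matchings through multicalibration. Their analysis has two steps. One family of tests ensures that the predicted optimum is nearly as large as the value of any competing rule. One further test, for *self-consistency*, ensures that the matching algorithm really collects the predicted optimum. That test runs the algorithm on the whole graph.

We ask what can be collected when self-consistency is replaced by ordinary calibration on every set of $k$ edges, a condition that mentions no algorithm. For $k=0$ this is unbiasedness, which the opening example of their paper shows to be insufficient. When $k$ is the number of edges it is full calibration, and the promise is kept.

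An example shows that the usual pipeline fails far into this range. Take a chain of triangles $v_{i-1}u_iv_i$ for $i=1,\dots,L$, followed by an edge $v_Lv_{L+1}$. In each triangle, an independent fair coin selects the direct edge or the detour through $u_i$. This gives a path from $v_0$ to $v_{L+1}$. Predict $1/4$ on its last edge, $1/2$ on its other edges, and $0$ elsewhere. The max-weight matching takes the odd-numbered edges of the path and promises at least $L/4$.

In the triangles with $i>k+1$, let the true weight be $0$ on odd-numbered path edges and $1$ on even-numbered ones. Let all other predictions be correct. Any $k$ predictions leave one of the first $k+1$ coins unseen, and flipping that coin negates every error. So the predictor is $k$-wise calibrated, yet the max-weight matching collects at most $k/2+1$.

### 1.1 Our Results

Let the graph have $n$ nodes and maximum degree $\Delta$. We determine the order of calibration that the best decision rule needs, at two levels of accuracy.

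- **A constant fraction needs order $\sqrt\Delta$.** On every graph, the fraction of the predicted optimum that can be guaranteed is $\Theta(\min\{1,k^2/\Delta\})$ (Theorems 3.3 and 4.3). On the complete graph with $k=\sqrt n$, a randomized rule always collects a constant fraction, while the max-weight matching may collect $O(1/\sqrt n)$.
- **A loss of $\varepsilon n$ needs order $\Delta^{\Theta(1/\varepsilon)}$.** The softmax distribution over matchings achieves this on every graph (Theorem 3.2). For $\Delta^{-1/8}\le\varepsilon\le1/128$, order $\Delta^{\Omega(1/\varepsilon)}$ is necessary on every regular bipartite graph of large girth (Corollary 4.6).

Our rules do not know the data distribution. Our lower bounds hold even for a decision maker who sees the true weights.

The main technical result is Theorem 4.5. It gives two random subgraphs that agree exactly on all statistics of $\Delta^{\Omega(1/\varepsilon)}$ edges, but whose expected matching numbers differ by $\varepsilon n$.

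**Beyond Matching.** For choosing the best action or a max-weight spanning forest, the exact optimizer is safe at moderate order, and there is no exponential dependence on $1/\varepsilon$ (Section 5).

### 1.2 Related Work

Multicalibration is due to Hébert-Johnson et al. (2018). The notion closest to ours is the low-degree hierarchy of Gopalan et al. (2022), whose tests are polynomials in the predictions. A $k$-wise calibrated predictor is unbiased against every such polynomial of degree $k$. Zhao et al. (2021) and Noarov et al. (2023) use tests tailored to the downstream decision. Kiyani et al. (2025) characterize minimax decisions under a given family of tests. We share their worst-case view and compute what $k$-edge tests are worth for matchings.

The closest lower bound is by Behnezhad, Roghani and Rubinstein (2023). For $\log^4n\le\Delta\le n^\varepsilon$, they show that estimating the matching number within $\varepsilon n$, with success probability $0.51$, takes $\Delta^{\Omega(1/\varepsilon)}$ queries. Cohen and Roghani (2026) give a corresponding $\Delta^{O(1/\varepsilon)}$ upper bound for bipartite matching. From the former we borrow the layered graph and the idea of hiding its layers with a few misleading nodes.

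Query lower bounds do not answer our question, because a sum of many $k$-edge statistics can detect what no $k$-query algorithm can. Indeed, a constant approximation takes $\Omega(\Delta)$ queries (Parnas and Ron, 2007) but only order $\sqrt\Delta$. We need *exact* indistinguishability, in the sense of Bogdanov et al. (2016). We obtain it by a recursion built on Špalek's (2008) dual polynomial for OR.

Our upper bounds use the monomer–dimer model (Heilmann and Lieb, 1972) and Godsil's (1981) path tree. The scale $\sqrt\Delta$ is familiar from approximate counting of matchings (Bayati et al., 2007; Barvinok, 2018), and Lemma 3.1 is a version of that phenomenon with relative error. Gibbs sampling is a known route to near-maximum matchings; Yoshida and Zhang (2025) use it to obtain low sensitivity. Geometric weight classes and random thinning are standard devices.

## 2 Preliminaries

Let $G=(V,E)$ be a simple graph with $n$ nodes and maximum degree $\Delta\ge2$. A context $x$ and true weights $y\in[0,1]^E$ are drawn from a distribution $\mathcal D$. We abbreviate the prediction $\gamma(x)\in[0,1]^E$ to $\gamma$. We write $\mathrm{OPT}(w)$ for the maximum weight of a matching under weights $w$, and $\mathrm{mm}(H)$ for the matching number of a graph $H$.

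A *rule* maps $\gamma$ to a matching $M$, possibly using independent randomness. Its *value* is $\mathbb E\sum_{e\in M}y_e$.

**Definition 2.1 ($k$-wise calibrated predictor).** The predictor $\gamma$ is $k$-wise calibrated if, for every edge $e$ and every $S\subseteq E$ with $|S|\le k$,
$$\mathbb E\big[y_e-\gamma_e \,\big|\, (\gamma_f)_{f\in S}\big]=0 .$$

A function of $\gamma$ has *order $k$* if it is a finite sum of bounded measurable functions that each depend on at most $k$ coordinates. Orders add under multiplication.

Suppose a rule selects each edge $e$ with probability at least $w_e(\gamma)$, where $w_e$ has order $k$ and may be negative. Since $y\ge0$, $k$-wise calibration gives
$$\text{value}\ \ge\ \mathbb E\langle w(\gamma),y\rangle\ =\ \mathbb E\langle w(\gamma),\gamma\rangle. \tag{1}$$

## 3 Sampling Matchings with Calibrated Predictions

### 3.1 Gibbs Distributions

Given activities $\lambda\in[0,\Lambda]^E$, the *Gibbs distribution* picks a matching $M$ with probability proportional to $\prod_{e\in M}\lambda_e$. Let $Z_G$ be the normalizing constant and $p_e(\lambda)=\mathbb P(e\in M)$. Approximate sampling takes time polynomial in $n$ and $\Lambda$ (Jerrum and Sinclair, 1989).

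**Lemma 3.1.** Let $\Lambda\Delta\ge1$ and $\tau\in(0,1)$. For each edge $e$ there is a polynomial $q_e(\lambda)$, divisible by $\lambda_e$ and of degree at most $2\lceil\sqrt{\Lambda\Delta}\,\log_2(8/\tau)\rceil$, such that
$$(1-\tau)\,p_e\le q_e\le p_e\qquad\text{on }[0,\Lambda]^E .$$

*Proof.* Let $\rho_G(u)=Z_{G-u}/Z_G$. Splitting matchings according to the edge at $u$ gives
$$p_{uv}=\lambda_{uv}\,\rho_G(u)\,\rho_{G-u}(v),\qquad \rho_G(u)=\Big(1+\sum_{v\sim u}\lambda_{uv}\,\rho_{G-u}(v)\Big)^{-1}.$$

Consider the tree whose nodes are the simple paths starting at $u$, each joined to its one-edge extensions. Let $A$ be its adjacency matrix, with entry $\sqrt{\lambda_f}$ for an extension by $f$. By Schur complements, the root entry of $(I+iA)^{-1}$ satisfies the recursion for $\rho$. Taking real parts,
$$\rho_G(u)=\big[(I+A^2)^{-1}\big]_{uu}.$$

Write $A=B+B^\top$, where $B$ holds the parent-to-child entries. The matrix $BB^\top$ is diagonal with entries at most $\Lambda\Delta$, so $\|A\|^2\le4\Lambda\Delta$. Hence $\rho_G(u)=\int(1+z)^{-1}d\omega(z)$ for a probability measure $\omega$ on $[0,4\Lambda\Delta]$ with moments $[A^{2j}]_{uu}$. A closed walk in a tree uses each edge an even number of times, so the $j$-th moment is a polynomial of degree at most $j$ in $\lambda$.

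Let $d=\lceil\sqrt{\Lambda\Delta}\log_2(8/\tau)\rceil$, let $T_d$ be the Chebyshev polynomial, and put
$$h(z)=\frac{T_d\big(1-\frac{z}{2\Lambda\Delta}\big)}{T_d\big(1+\frac1{2\Lambda\Delta}\big)} .$$
The denominator is at least $\frac12(1+1/\sqrt{\Lambda\Delta})^d\ge4/\tau$, so $|h|\le\tau/4$ on $[0,4\Lambda\Delta]$. As $h(-1)=1$, the function $(1-h(z))/(1+z)$ is a polynomial of degree $d-1$. Its integral against $\omega$ is a polynomial of degree at most $d-1$ in $\lambda$, within a factor $1\pm\tau/4$ of $\rho_G(u)$.

Do the same for $\rho_{G-u}(v)$. Let $q_{uv}$ be the product of the two approximations, multiplied by $\lambda_{uv}/(1+\tau/4)^2$. ∎

### 3.2 Optimization Guarantees

**Theorem 3.2.** Let $\varepsilon\in(0,1)$ and $\beta=\frac2\varepsilon\ln(\Delta+1)$. Suppose $\gamma$ is $k$-wise calibrated with
$$k\ge2\big\lceil(\Delta+1)^{1/\varepsilon+1/2}\log_2(8/\varepsilon)\big\rceil .$$
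Then sampling from the Gibbs distribution with $\lambda_e=\exp(\beta\gamma_e)$ has value at least $\mathbb E\,\mathrm{OPT}(\gamma)-\varepsilon n$.

*Proof.* Fix $\gamma$, and let $\mathrm{Ent}$ be the entropy of the Gibbs distribution. Then
$$\beta\langle p,\gamma\rangle+\mathrm{Ent}=\ln Z_G\ge\beta\,\mathrm{OPT}(\gamma).$$
There are at most $(\Delta+1)^n$ matchings, so $\langle p,\gamma\rangle\ge\mathrm{OPT}(\gamma)-\varepsilon n/2$.

Apply Lemma 3.1 with $\Lambda=(\Delta+1)^{2/\varepsilon}$ and $\tau=\varepsilon$. Each $q_e$ has order $k$ as a function of $\gamma$. Since $\langle p,\gamma\rangle\le n/2$, we have $\langle q,\gamma\rangle\ge\langle p,\gamma\rangle-\varepsilon n/2$. Now use (1) with $w=q$. ∎

For a multiplicative guarantee at small order, we sample separately at each scale of predicted weight.

**Theorem 3.3.** There is an absolute constant $c>0$ such that, for every $k\ge1$, some rule has value at least
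$$c\,\min\{1,k^2/\Delta\}\cdot\mathbb E\,\mathrm{OPT}(\gamma)$$
for every $k$-wise calibrated predictor.

*Proof.* If $k<20$, output a uniformly random color class of a proper $(\Delta+1)$-edge-coloring, and apply (1) with $w_e=1/(\Delta+1)$. Otherwise set $\Lambda=\min\{1,k^2/(400\Delta)\}$ and $\kappa=1/16$, and use this rule:

1. Form the classes $E_j=\{e:2^{-j-1}<\gamma_e\le2^{-j}\}$ for $j\ge0$.
2. Independently for each $j$, sample a Gibbs matching $M_j$ with activities $\lambda^j=\Lambda\mathbf 1_{E_j}$.
3. Activate each sampled edge independently with probability $\kappa$.
4. Output the active edges that touch no active edge of a heavier class.

*Selection probabilities.* Apply Lemma 3.1 with $\tau=1/2$, and put $P_e=\sum_jp_e(\lambda^j)$ and $Q_e=\sum_jq_e(\lambda^j)$. Only the class of $e$ contributes, and $P_e/2\le Q_e\le P_e$. Summed over $j$, each monomial of $q_e$ becomes a multiple of the indicator that its edges lie in one class. So $Q_e$ has order at most $2\lceil4\sqrt{\Lambda\Delta}\rceil\le k/2$.

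Write $f\succ e$ if $f$ touches $e$ and lies in a heavier class. By independence and a union bound, $e$ is output with probability at least $\kappa P_e(1-\kappa\sum_{f\succ e}P_f)$. This probability is nonnegative, so it is also at least
$$w_e=\kappa\, Q_e\Big(1-2\kappa\sum_{f\succ e}Q_f\Big).$$
The relation $f\succ e$ depends only on $\gamma_e$ and $\gamma_f$, which already occur in every term of $Q_eQ_f$. Hence $w_e$ has order $k$.

*Conflicts between classes.* The marginals of one class sum to at most one at each node. For $f\in E_j$ this gives
$$\sum_{e:\,f\succ e}Q_e\gamma_e\le2\sum_{i>j}2^{-i}\le4\gamma_f .$$
Therefore $\langle w,\gamma\rangle\ge(\kappa-8\kappa^2)\langle Q,\gamma\rangle\ge\langle P,\gamma\rangle/64$.

*A single class.* Let $M^\star$ be optimal for $\gamma$, and let $uv\in M^\star\cap E_j$. The matching $M_j$ misses both $u$ and $v$ with probability $P_{uv}/\Lambda$. Thus
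$$1\le\mathbb P(M_j\text{ covers }u)+\mathbb P(M_j\text{ covers }v)+P_{uv}/\Lambda .$$
Summing over these edges gives $|M^\star\cap E_j|\le(3/\Lambda)\,\mathbb E|M_j|$. Predictions within a class differ by a factor of at most two, so $\langle P,\gamma\rangle\ge\frac\Lambda6\mathrm{OPT}(\gamma)$.

By (1), the value is at least $\frac{\Lambda}{384}\,\mathbb E\,\mathrm{OPT}(\gamma)$. ∎

**Discussion of the benchmark.** Suppose the predictor is unbiased on the edges chosen by some competing rule. That competitor then has value at most $\mathbb E\,\mathrm{OPT}(\gamma)$, so both theorems give guarantees against it. Unbiasedness is automatic when the competitor's selection probabilities have order $k$. For other competitors, it is what the first family of tests of Colini Baldeschi et al. (2025) enforces, up to their tolerance.

## 4 Lower Bounds

### 4.1 Indistinguishable Subgraphs

Two random subgraphs of $G$ are *$K$-wise indistinguishable* if their restrictions to any set of at most $K$ edges have the same law. By inclusion–exclusion, it suffices that each such set is contained in the two subgraphs with equal probability.

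**Lemma 4.1.** If $H_0$ and $H_1$ are $(k+1)$-wise indistinguishable, there are a distribution and a $k$-wise calibrated predictor with
$$\mathbb E\,\mathrm{OPT}(y)=\tfrac12\mathbb E\,\mathrm{mm}(H_0),\qquad \mathbb E\,\mathrm{OPT}(\gamma)=\tfrac14\big(\mathbb E\,\mathrm{mm}(H_0)+\mathbb E\,\mathrm{mm}(H_1)\big).$$

*Proof.* Flip a fair coin $j$, and let the context $H$ be distributed as $H_j$. Predict $\gamma=\frac12\mathbf 1_H$. Let $y=\mathbf 1_H$ if $j=0$, and $y=0$ otherwise. If $w$ depends on at most $k$ coordinates, then
$$\mathbb E[w(\gamma)(y_e-\gamma_e)]=\tfrac14\big(\mathbb E_{H\sim H_0}-\mathbb E_{H\sim H_1}\big)\big[w(\tfrac12\mathbf 1_H)\,\mathbf 1_{e\in H}\big]=0 .$$
The two formulas are immediate. ∎

The next lemma is Špalek's construction with a free spacing parameter.

**Lemma 4.2.** For integers $D\ge1$ and $\sigma\ge2$, there are distributions $\nu_0,\nu_1$ on $\{0,\dots,\sigma D^2\}$ with equal moments up to degree $D$ such that
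$$\nu_1(1)\ge1-4/\sigma,\qquad 1-\nu_0(0)\le(4/\sigma)\,\nu_1(1).$$

*Proof.* Lagrange interpolation gives $g(1)=\sum_{i=0}^D\ell_i\,g(\sigma i^2)$ for every polynomial $g$ of degree at most $D$. Here $\ell_0>0$, and for $i\ge1$,
$$|\ell_i|\le\frac1{\sigma i^2}\prod_{\substack{1\le j\le D\\ j\ne i}}\frac{j^2}{|i^2-j^2|}=\frac1{\sigma i^2}\cdot\frac{2\,(D!)^2}{(D-i)!\,(D+i)!}\le\frac2{\sigma i^2}.$$
So $\sum_{i\ge1}|\ell_i|\le4/\sigma$. Move the terms with $\ell_i<0$ to the left side of the identity. Both sides are now integrals of $g$ against positive measures, and taking $g=1$ shows that they have the same mass, which is at most $1+4/\sigma$. Normalize the left measure to get $\nu_1$ and the right one to get $\nu_0$. ∎

**Theorem 4.3.** On every graph of maximum degree $\Delta$, there are a distribution and a $k$-wise calibrated predictor with $\mathbb E\,\mathrm{OPT}(\gamma)>0$ and
$$\mathbb E\,\mathrm{OPT}(y)\le\frac{16(k+1)^2}{\Delta}\;\mathbb E\,\mathrm{OPT}(\gamma).$$

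*Proof.* Let $D=k+1$ and $\sigma=\lfloor\Delta/D^2\rfloor$. If $\sigma<2$, a perfect predictor will do. Otherwise fix a node of degree $\Delta$, draw $t\sim\nu_j$, and let $H_j$ be a uniformly random set of $t$ edges at that node.

The probability of containing $i$ given edges at the node is a polynomial of degree $i$ in $t$. So $H_0$ and $H_1$ are $D$-wise indistinguishable. Moreover,
$$\mathbb E\,\mathrm{mm}(H_0)=1-\nu_0(0)\le(4/\sigma)\,\mathbb E\,\mathrm{mm}(H_1).$$
Lemma 4.1 gives a ratio of at most $8/\sigma\le16D^2/\Delta$. ∎

### 4.2 Iterative Hiding Construction

A deleted node is easy to notice. Attaching a pendant neighbor has the same effect on the rest of a maximum matching, and Lemma 4.2 hides that neighbor from any statistic that looks at few edges of the node. The pendant nodes are themselves conspicuous, so we pad their degrees with edges to a new set of deleted nodes. Then we repeat. Each round multiplies the order of indistinguishability, but increases the number of nodes only additively.

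A *model* consists of a finite set $\Omega$ of types, masses $\pi(z)\ge0$, a set of *marked* types, and a symmetric kernel $W\ge0$ with
$$\sum_{z'\in\Omega}\pi(z')\,W(z,z')=1\qquad\text{for all }z\in\Omega. \tag{2}$$
Marked types stand for deleted nodes. For a finite tree $T$, define a measure on assignments of types to its nodes by
$$\mu_T(z)=\prod_{v\in V(T)}\pi(z_v)\prod_{uv\in E(T)}W(z_u,z_v).$$
By (2), summing over the type of a leaf gives the measure of the tree without that leaf.

Two models are *$K$-equivalent* if, for every tree $T$, every function of the marks at $K$ or fewer nodes has the same $\mu_T$-integral in both. The tree may be arbitrarily large. In particular, equivalent models have the same total mass.

Fix integers $r,d\ge2$ with $\Delta\ge2^{18}r^6(d+1)^2$. Take the distributions of Lemma 4.2 for $D=d+1$ and $\sigma=2^7r^2$, and multiply their values by $s=2^{10}r^3/\Delta$. We keep the names $\nu_0,\nu_1$. They are now supported on $[0,1/(2r)]$, have a common mean $\bar t$, and satisfy
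$$\nu_0(0)\ge1-\eta,\qquad \nu_1(s)\ge1-\eta,\qquad\text{where }\eta=\frac1{32r^2}. \tag{3}$$

**The hiding step.** Start from a model of total mass at most $2r$. Let $\nu_z=\nu_1$ if $z$ is marked, and $\nu_z=\nu_0$ otherwise. Split each type $z$ into types $(z,t)$ of mass $\pi(z)\nu_z(t)$. Add two types $a,b$ of mass one, and mark only $b$. With $\theta=\bar t\,\pi(\Omega)\le1$, the new symmetric kernel is
$$W'\big((z,t),(z',t')\big)=W(z,z')\,\frac{(1-t)(1-t')}{1-\bar t},$$
$$W'\big((z,t),a\big)=t,\qquad W'(a,b)=1-\theta,\qquad W'(b,b)=\theta,$$
and zero elsewhere. Condition (2) holds: the sum is $(1-t)+t$ at $(z,t)$, and $\theta+(1-\theta)$ at both $a$ and $b$.

**Lemma 4.4.** The hiding step turns $K$-equivalent models into $dK$-equivalent models.

*Proof.* Let $F$ be a function of the marks at $dK$ or fewer nodes of a tree $T$. By (2), we may repeatedly remove leaves on which $F$ does not depend. So assume that $T$ has at most $dK$ leaves. A tree with at least one edge has $2+\sum_{v:\deg v\ge3}(\deg v-2)$ leaves. Hence at most $K$ nodes of $T$ have degree greater than $d+1$.

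Fix which nodes have type $a$ and which have type $b$. This determines $F$, so it suffices to show that this event has the same measure in both new models.

The measure is zero in both if one of the remaining nodes is adjacent to a node of type $b$. Otherwise it is a product of factors for the edges among the fixed nodes, which agree in the two models, and one factor for each component $C$ of the remaining nodes. Summing over the coordinates $t$, the factor for $C$ equals
$$(1-\bar t)^{-|E(C)|}\sum_{z\in\Omega^{V(C)}}\mu_C(z)\prod_{v\in V(C)}\mathbb E_{t\sim\nu_{z_v}}\Big[t^{\deg_Tv-\deg_Cv}\,(1-t)^{\deg_Cv}\Big],$$
where $\mu_C$ refers to the old model.

The expectation at $v$ depends only on whether $z_v$ is marked. If $\deg_Tv\le d+1$, it does not even depend on that, because the moments of $\nu_0$ and $\nu_1$ agree. So the sum is the $\mu_C$-integral of a function of at most $K$ old marks, and it is the same in both models. ∎

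### 4.3 Analysis of the Construction

**Theorem 4.5.** Let $r,d\ge2$ be integers, $\Delta\ge2^{18}r^6(d+1)^2$, and $K<d^{\,r-1}$. Every $\Delta$-regular bipartite graph of girth greater than $K$ has $K$-wise indistinguishable random subgraphs $H_0,H_1$ with
$$\mathbb E\,\mathrm{mm}(H_1)-\mathbb E\,\mathrm{mm}(H_0)\ge\frac n{8r}.$$

*Proof.* Start with two types $a_1,b_1$ of mass one, with $b_1$ marked. In model 0, let $W(z,z')=\mathbf 1_{z\ne z'}$. In model 1, let $W(z,z')=\mathbf 1_{z=z'}$. By (2), these models are $1$-equivalent.

Apply the hiding step $r-1$ times, and call the added types $a_2,b_2,\dots,a_r,b_r$. The final models are $d^{\,r-1}$-equivalent by Lemma 4.4. They have total mass $2r$, only $b_r$ is marked, and
$$W\le(1-\bar t)^{-r}\le2 .$$

To sample $H_j$, give the nodes of $G$ independent types from $\pi/(2r)$ in the final model $j$. Keep each edge $uv$ with unmarked endpoints independently with probability $W(z_u,z_v)/2$, and discard all other edges.

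*Indistinguishability.* Any set of at most $K$ edges of $G$ is a forest. Its trees are node-disjoint, so they appear in $H_j$ independently. A tree $T$ appears with probability
$$(2r)^{-|V(T)|}\,2^{-|E(T)|}\,\mu_T(\text{no node is marked}).$$
Since $|V(T)|\le K+1\le d^{\,r-1}$, this does not depend on $j$.

*Typical types.* The descendants of each $a_i$, and those of each $b_i$, form a class of mass one. Call a type *typical* if all its draws from $\nu_0$ were $0$ and its draw from $\nu_1$, if any, was $s$. Each class has one typical type, written $a_i^*$ or $b_i^*$. By (3), its mass lies in $[1-r\eta,1]$.

*The graph $H_0$ has a small vertex cover.* In model 0 we have $W(a_i^*,a_l^*)=0$ for all $i\le l$. Indeed, the corresponding entry is zero when $a_l$ is created, and later steps only rescale it. Nodes of type $b_r$ are isolated. So the classes of $b_1,\dots,b_{r-1}$, together with the atypical nodes, cover all edges:
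$$\mathbb E\,\mathrm{mm}(H_0)\le n\Big(\frac{r-1}{2r}+r\eta\Big). \tag{4}$$

*The graph $H_1$ has a large fractional matching.* Declare $b_i^*$ and $a_{i+1}^*$ to be partners for $i<r$, and let $a_1^*$ be its own partner. Each of the $2r-1$ unmarked typical types then has exactly one partner.

In model 1, the kernel between partners is at least $s$. It starts at $s$ (or at $1$ for $a_1^*$), and each later step divides it by $1-\bar t$. We may therefore thin $H_1$ so that edges of $G$ between partners are retained independently with probability exactly $s/2$, and no other edges remain.

Give each retained edge weight $1/N$, where $N=s\Delta/(4r)=256r^2$. The expected total weight is at least
$$\frac{n\Delta}2\cdot\frac{(2r-1)(1-r\eta)^2}{4r^2}\cdot\frac s2\cdot\frac1N\ \ge\ n\Big(\frac{2r-1}{4r}-r\eta\Big).$$

Given its own type, a node has a binomial retained degree $X$ with mean at most $N$. Its expected load in excess of one is
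$$\mathbb E\,(X/N-1)^+\le\frac{\sqrt{\operatorname{Var}X}}N\le\frac1{16r}.$$
Removing the excess at every node leaves a fractional matching. Since $G$ is bipartite,
$$\mathbb E\,\mathrm{mm}(H_1)\ge n\Big(\frac{2r-1}{4r}-r\eta-\frac1{16r}\Big). \tag{5}$$

Subtracting (4) from (5) gives a gap of at least $n\big(\frac1{4r}-2r\eta-\frac1{16r}\big)=\frac n{8r}$. ∎

**Corollary 4.6.** Let $\Delta^{-1/8}\le\varepsilon\le1/128$ and $k\le\Delta^{1/(512\varepsilon)}$. On every $\Delta$-regular bipartite graph of girth greater than $k+1$, there are a distribution and a $k$-wise calibrated predictor with
$$\mathbb E\,\mathrm{OPT}(y)\le\mathbb E\,\mathrm{OPT}(\gamma)-\varepsilon n .$$

*Proof.* Take $r=\lfloor1/(32\varepsilon)\rfloor\ge4$ and $d=\lceil\Delta^{1/8}\rceil+1$. Then $2^{18}r^6\le2^{-12}\Delta^{3/4}$ and $(d+1)^2\le2^{12}\Delta^{1/4}$, so the condition on $\Delta$ holds. Also $r-1\ge1/(64\varepsilon)$, which gives
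$$d^{\,r-1}>\Delta^{(r-1)/8}+1\ge k+1 .$$
Apply Theorem 4.5 with $K=k+1$, and then Lemma 4.1. The resulting gap is at least $n/(32r)\ge\varepsilon n$. ∎

Such graphs exist for every degree and girth: take the bipartite double cover of a regular graph of large girth (Erdős and Sachs, 1963).

**Discussion of the lower bound.** An algorithm that adaptively reads $K$ edges has exactly the same output distribution on $H_0$ and $H_1$, even if it knows $G$. So does a quantum algorithm with $K/2$ queries, since its acceptance probability is a polynomial of degree at most $K$ (Beals et al., 2001). Reading an adjacency list costs only $\Delta$ edges. Thus $\Delta^{\Omega(1/\varepsilon)}$ queries are needed to distinguish the two distributions with *any* nonzero advantage.

The dependence on $1/\varepsilon$ stays superpolynomial at degree three. Take $d=2$ and $\Delta=\Theta(r^6)$ in Theorem 4.5. Replace each node by an always-present path on $2\Delta-1$ nodes, and attach its $\Delta$ edges at distinct odd positions. Merging a degree-two node with its neighbors lowers the matching number by exactly one, so this replacement raises every matching number by $(\Delta-1)n$. The gap per node becomes $\Omega(r^{-7})$. Hence a loss of $\varepsilon$ per node requires order $2^{\Omega(\varepsilon^{-1/7})}$ on graphs of maximum degree three.

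## 5 Other Models

Inequality (1) applies to any linear maximization problem. In the following two, it certifies the exact optimizer. Ties are broken by index.

**Finding the best action.** With $m$ actions, the argmax collects a $1-\varepsilon$ fraction of the predicted optimum at order $O(\sqrt m\log(2/\varepsilon))$. The argument follows approximate inclusion–exclusion (Linial and Nisan, 1990). For $d=\lceil\sqrt{2m}\rceil$, the polynomial
$$\psi(z)=\frac{m\,\big(1-T_d(1-2z/m)\big)}{2d^2z}$$
satisfies $\psi(0)=1$ and $0\le\psi(j)\le1/(2j)$ for $1\le j\le m$.

Let $j_e$ be the number of actions ranked above $e$, which is a function of order two. For an integer $\ell\ge3$, put $w_e=(1-j_e)\psi(j_e)^\ell$. This equals one for the top action and is nonpositive for the others, whose absolute values sum to at most $2^{-\ell}$. So $\langle w,\gamma\rangle\ge(1-2^{-\ell})\max_e\gamma_e$, and $w_e$ has order $O(\ell\sqrt m)$. Theorem 4.3, applied to a star, shows that the factor $\sqrt m$ is necessary.

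**Max-Weight Spanning Forest.** The greedy algorithm loses at most $\varepsilon n$ at order $O(\Delta/\varepsilon)$. We use the truncated exploration of Chazelle, Rubinfeld and Trevisan (2005). Consider the graph of edges ranked above $e$. Let $w_e=1$ if some endpoint of $e$ lies in a component that has at most $1/\varepsilon$ nodes and misses the other endpoint, and let $w_e=0$ otherwise.

Greedy takes every edge with $w_e=1$. Each of its other edges merges two components of more than $1/\varepsilon$ nodes, which happens at most $\varepsilon n$ times. Finally, $w_e$ can be evaluated by adaptively reading $O(\Delta/\varepsilon)$ predictions. Summing over the possible sets of edges read shows that it has that order.

## 6 Limitations

We assume exact calibration and do not study the sample cost of attaining it. Exactness only strengthens the lower bounds. Each upper bound uses calibration solely through the equality in (1), so an error in that equality is subtracted from the guarantee.

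The constants in the exponents of Theorem 3.2 and Corollary 4.6 differ, and for fixed $\Delta$ the exact growth in $1/\varepsilon$ remains open. The girth condition makes $n$ exponential in $k$, whereas the query lower bound of Behnezhad et al. (2023) applies to much smaller graphs. On the complete graph we determine the guaranteed fraction up to constants, but not the order needed for a loss of $\varepsilon n$.
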